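# Sharp truncation bounds for Bayesian infinite factor models

Claude

*Autonomous unpublished manuscript*

## Summary

We study the error incurred by retaining $H$ columns of an infinite loadings matrix under the multiplicative gamma process prior. We determine the prior probability that this error exceeds a tolerance $\epsilon$ up to constant factors, uniformly in $H$, $\epsilon$ and the dimension $p$, for all hyperparameters for which the model exists. The result identifies the exact exponential rate and the number of columns needed in high dimensions, and shows that the bound of Bhattacharya & Dunson (2011) is never of the correct order. For fixed $p$ we also give matching upper and lower bounds on the posterior probability of the same event, with constants free of the sample size. When the shape parameters are given gamma hyperpriors, the prior probability decays only as $H^{-1/2}$, even conditionally on the model being well defined.

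*Some key words*: Factor analysis; Large deviation; Multiplicative gamma process; Random walk; Shrinkage; Truncation error.

## 1. Introduction

Infinite factor models represent a $p\times p$ covariance matrix as $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Sigma$ is diagonal and $\Lambda$ has infinitely many columns of decreasing prior scale. Computation uses a finite number $H$ of columns, so one needs to know how much is lost by discarding the rest. For their multiplicative gamma process prior, Bhattacharya & Dunson (2011, Theorem 1) bounded the probability of a sup-norm error larger than $\epsilon$ by a multiple of $pa^H/\epsilon$, where $a<1$ is the ratio of the prior variances of successive columns.

Durante (2017) computed fractional moments of the column variances under this prior and showed that increasing shrinkage requires care in choosing the hyperparameters. Legramanti et al. (2020) proposed the cumulative shrinkage process as an alternative, and Schiavon & Canale (2020) gave a new rule for adaptive truncation. Schiavon et al. (2022, Proposition 1) bounded the proportion of the trace lost by truncation for a broad class of priors; for the multiplicative gamma process their rate is again $a^H$. Liu et al. (2026, Theorem 2.2) obtained a bound linear in $p$ and polynomial in $H$ for an $L_{1/2}$ prior. These are all upper bounds under the prior. Posterior theory has concentrated on estimating $\Omega$ and the number of factors under other priors (Pati et al., 2014; Ohn & Kim, 2022). We are not aware of a lower bound on the truncation error of the multiplicative gamma process, or of a posterior bound that is uniform in the sample size.

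In this article we find the exact order of the truncation probability under both the prior and the posterior. The proofs draw on several established ideas. Each diagonal entry of $\Lambda\Lambda^{\mathrm T}$ is a random multiple of a perpetuity (Vervaat, 1979); see Grey (1994) for the tails of perpetuities with heavy-tailed terms and Buraczewski et al. (2016) for their exceedance times. Our prior bound uses exponential tilting in the manner of Bahadur & Ranga Rao (1960), carried out uniformly across the boundaries between regimes. For the posterior, we show that conditioning on $\Omega$ acts as a barrier for the random walk formed by the log column precisions. The three resulting regimes parallel those of subcritical branching processes in a random environment (Geiger et al., 2003; Afanasyev et al., 2012), and we use random walk estimates from that literature.

## 2. Truncation under the prior

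### 2·1. *Model and prior specification*

Let $y_1,\ldots,y_n$ be independent $N_p(0,\Omega)$ given $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Lambda=(\lambda_{jh})$ is $p\times\infty$ and $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. The multiplicative gamma process prior is

$$
\begin{gathered}
\lambda_{jh}\mid\phi_{jh},\tau_h\sim N(0,\phi_{jh}^{-1}\tau_h^{-1}),\quad \phi_{jh}\sim\mathrm{Ga}(\nu/2,\nu/2),\quad \tau_h=\prod_{l=1}^h\delta_l,\\
\delta_1\sim\mathrm{Ga}(a_1,1),\quad \delta_l\sim\mathrm{Ga}(a_2,b_2)\ \ (l\ge2),\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma).
\end{gathered}\tag{1}
$$

The gamma variables are independent, and the loadings are independent given them. The usual choices are $\nu=3$ and $b_2=1$. Let $\Lambda_H$ consist of the first $H$ columns of $\Lambda$ and put $\Omega_H=\Lambda_H\Lambda_H^{\mathrm T}+\Sigma$. Since $\Omega-\Omega_H$ is positive semi-definite, its largest absolute entry is

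$$
D_H=d_\infty(\Omega,\Omega_H)=\max_{1\le j\le p}\sum_{h>H}\lambda_{jh}^2 .
$$

Let $\psi$ be the digamma function and define $a_0$ by $\psi(a_0)=\log b_2$, so that $a_0=1{\cdot}4616\ldots$ when $b_2=1$. We first record when the model exists. The result is an instance of the classical convergence criterion for perpetuities (Vervaat, 1979). Proofs are collected in the Appendix.

**Proposition 1.** *If $a_2>a_0$, all entries of $\Omega$ are finite almost surely. If $a_2\le a_0$, then $D_H=\infty$ for every $H$ almost surely.*

Except in § 2·3, the hyperparameters are fixed with $a_2>a_0$. Put

$$
\kappa=\nu/2,\qquad \gamma=\min(a_1,\kappa),\qquad s_*=a_2-a_0,\qquad \theta_0=\min(\gamma,s_*),
$$

and let $r=1$ if $a_1=\kappa$ and $r=0$ otherwise. For $0\le s<a_2$ define

$$
m(s)=E(\delta_2^{-s})=\frac{b_2^s\,\Gamma(a_2-s)}{\Gamma(a_2)},\qquad \mu(s)=-\frac{m'(s)}{m(s)}=\psi(a_2-s)-\log b_2 .
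$$

The function $m$ is strictly log-convex, equals one at zero and is minimized at $s_*$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

### 2·2. *Order of the truncation probability*

For $\nu=3$, $a=m(1)<1$ and large enough $H$, Theorem 1 of Bhattacharya & Dunson (2011) gives

$$
\mathrm{pr}(D_H>\epsilon)<\frac{6pb}{\epsilon(1-a)}\,a^H,\qquad b=E(\delta_1^{-1}).\tag{2}
$$

The following theorem replaces (2) by a two-sided bound and requires only that the model exist.

**Theorem 1.** *Let $a_2>a_0$, $a_1>0$ and $\nu>0$. For $p\ge1$, $H\ge1$ and $0<\epsilon\le p^{2/\nu}$, put $x=\log(p^{2/\nu}/\epsilon)$. Let $s$ minimize $e^{sx}m(s)^H$ over $[0,\theta_0]$, and put $d=H\mu(s)-x$ and $d_+=\max(d,0)$. Then*

$$
\mathrm{pr}(D_H>\epsilon)\asymp\left(\frac{p^{2/\nu}}{\epsilon}\right)^{s}m(s)^H\,R,\qquad
R=\frac1{1+sH^{1/2}}+\frac{(H^{1/2}+d_+)^r}{\{1+(\gamma-s)H^{1/2}\}^{1+r}},\tag{3}
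$$

*with constants depending only on $(a_1,a_2,b_2,\nu)$.*

Thus, up to constants, the dimension and the tolerance matter only through $p^{2/\nu}/\epsilon$. Holding them fixed gives the exact rate in $H$.

**Corollary 1.** *For fixed $p$ and $0<\epsilon\le p^{2/\nu}$,*

$$
\mathrm{pr}(D_H>\epsilon)\asymp m(\theta_0)^H\times
\begin{cases}H^{r},&\gamma<s_*,\\ H^{r/2},&\gamma=s_*,\\ H^{-1/2},&\gamma>s_*.\end{cases}
$$

The three candidates $a_1$, $\kappa$ and $s_*$ for $\theta_0$ correspond to three causes of a large error: a small $\delta_1$, a single small $\phi_{jh}$, and a long run of $\delta_l$s whose product fails to grow. The bound (2) is finite only if $\gamma>1$. In that case $m(\theta_0)<m(1)$ unless $s_*=1$, and when $s_*=1$ Corollary 1 gains a factor $H^{-1/2}$. Hence (2) is never of the correct order.

The next result describes the number of columns needed when $p$ is large or $\epsilon$ is small.

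**Proposition 2.** *Let $H_\epsilon=\min\{H:D_H\le\epsilon\}$. If $p$ and $\epsilon$ vary so that $x=\log(p^{2/\nu}/\epsilon)\to\infty$, then*

$$
\frac{H_\epsilon-x/\mu(0)}{\{\psi'(a_2)\,x/\mu(0)^3\}^{1/2}}\to N(0,1)
$$

*in distribution.*

For fixed $\epsilon$, about $(\log p)/\{\kappa\mu(0)\}$ columns are therefore necessary and sufficient, whereas (2) asks for $(\log p)/\log(1/a)$. Table 1 compares the two.

Table 1. *Exact rates and those given by* (2), *for $\nu=3$, $b_2=1$ and $a_1>3/2$*

| $a_2$ | Base of the exponential, exact | From (2) | Columns per unit of $\log p$, exact | From (2) |
|---|---|---|---|---|
| 2 | 0·886 | no bound | 1·58 | no bound |
| 3 | 0·443 | 0·500 | 0·72 | 1·44 |
| 5 | 0·138 | 0·250 | 0·44 | 0·72 |

For numerical use we add a simpler bound with explicit constants. Let $c_\nu=2\nu^{\kappa-1}\Gamma(\kappa+1/2)/\{\pi^{1/2}\Gamma(\kappa)\}$.

**Proposition 3.** *Let $0<s<\min(\gamma,a_2)$ satisfy $m(s)<1$, and put $\bar s=\max(s,1)$. For all $p\ge1$, $H\ge0$ and $\epsilon>0$,*

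$$
\mathrm{pr}(D_H>\epsilon)\le\frac{\kappa}{\kappa-s}\,\frac{\Gamma(a_1-s)}{\Gamma(a_1)}\,\frac{(c_\nu p)^{s/\kappa}\,m(s)^H}{\epsilon^s\{1-m(s)^{1/\bar s}\}^{\bar s}} .
$$

Even the choice $s=1$ replaces $6p$ in (2) by $5{\cdot}1\,p^{2/3}$.

### 2·3. *Random shape parameters*

Bhattacharya & Dunson (2011) assign $\mathrm{Ga}(2,1)$ priors to $a_1$ and $a_2$, with $b_2=1$. By Proposition 1, the untruncated $\Omega$ is then infinite with prior probability $1-(1+a_0)e^{-a_0}\approx0{\cdot}43$. Excluding this event does not restore exponential decay.

**Proposition 4.** *Let $a_1$ and $a_2$ be independent with bounded densities, that of $a_2$ being bounded away from zero in a neighbourhood of $a_0$. For fixed $p$ and $\epsilon>0$,*

$$
\mathrm{pr}(D_H>\epsilon\mid a_2>a_0)\asymp H^{-1/2}.
$$

## 3. Truncation under the posterior

The likelihood is at most $\prod_j\sigma_j^{-n}$, which under the prior is integrable and independent of $D_H$. For any fixed data set, including one with $n<p$, the posterior probability of $D_H>\epsilon$ is therefore at most a constant multiple of its prior probability. This argument gives no control of the constant as $n$ grows. The next theorem gives the exact order uniformly in $n$.

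Put $\theta_1=\min(\kappa,s_*)$ and

$$
\rho_H=H^{-\iota}\,m(\theta_1)^H,\qquad
\iota=\begin{cases}0,&\kappa<s_*,\\ 1/2,&\kappa=s_*,\\ 3/2,&\kappa>s_*.\end{cases}
$$

**Theorem 2.** *Let $a_2>a_0$, and fix $p$ and $0<\epsilon<w_1\le w_2<\infty$. There are constants $0<c<C<\infty$, depending only on $p$, $\epsilon$, $w_1$, $w_2$ and the hyperparameters, such that*

$$
c\,\rho_H\le\mathrm{pr}(D_H>\epsilon\mid y_1,\ldots,y_n)\le C\rho_H
$$

*for every $H\ge1$, every $n\ge p(\lceil\nu\rceil+2)+2$, and every data set for which the eigenvalues of $\hat\Omega=n^{-1}\sum_iy_iy_i^{\mathrm T}$ lie in $[w_1,w_2]$.*

The upper bound extends to all $\epsilon>0$ by monotonicity. For $\nu=3$ the sample size condition is $n\ge5p+2$. The model need not be correct: for independent and identically distributed data with a finite nonsingular second moment matrix, the eigenvalue condition holds almost surely for all large $n$, with suitable $w_1$ and $w_2$. Unlike those of Theorem 1, the constants here depend on $p$.

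The upper bound shows that the truncation level needed for a given posterior accuracy does not grow with $n$. The lower bound shows that, for fixed $H$, the truncation probability does not tend to zero with $n$, even if the true covariance matrix has fewer than $H$ factors. The reason is that a column with a single large entry can stand in for part of a residual variance. This differs from overfitted mixtures, whose redundant components can be emptied (Rousseau & Mengersen, 2011).

By Corollary 1, the prior and posterior probabilities have the same order when $\kappa<\min(a_1,s_*)$. In all other cases the posterior probability is of strictly smaller order. The data rule out very small values of $\tau_h$ at intermediate columns, which removes the influence of $a_1$ and changes the power of $H$.

## Appendix

### *Proofs*

The variables $X_{jh}=\tau_h\lambda_{jh}^2$ are independent squared $t_\nu$ variables, independent of the $\delta_l$s. From the $t_\nu$ density, for all $t>0$,

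$$
\mathrm{pr}(X_{jh}>t)\asymp\min(1,t^{-\kappa}),\qquad \mathrm{pr}(X_{jh}>t)\le c_\nu t^{-\kappa},\qquad \mathrm{pr}(X_{jh}\le t)\le Ct^{1/2}.\tag{A1}
$$

Here and below, $c$ and $C$ are positive constants whose values may change.

Let $S_0=0$ and $S_N=\sum_{l=2}^{N+1}\log\delta_l$, so that $\tau_{N+1}=\delta_1e^{S_N}$. Write $E_s$ for expectation when the increments of the walk are logarithms of $\mathrm{Ga}(a_2-s,b_2)$ variables, all other distributions being unchanged. The increments then have mean $\mu(s)$ and variance $\psi'(a_2-s)$. If $F\ge0$ is a function of $S_1,\ldots,S_N$ and of variables independent of the walk, then

$$
E(F)=m(s)^NE_s(e^{sS_N}F).\tag{A2}
$$

*Proof of Proposition* 1. If $a_2>a_0$, then almost surely $h^{-1}\log\tau_h\to\mu(0)>0$. Also $h^{-1}\log\max(1,X_{jh})\to0$ almost surely, by (A1) and the Borel–Cantelli lemma. Hence $\sum_hX_{jh}/\tau_h<\infty$ for each $j$, and the Cauchy–Schwarz inequality covers the off-diagonal entries.

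If $a_2\le a_0$, the walk is nondegenerate with nonpositive drift, so $\liminf_N S_N=-\infty$ and $\tau_h\le1$ infinitely often. By independence, $X_{1h}>1$ for infinitely many of those $h$, and the series diverges. □

For the next lemma, $\gamma>0$ and $r\in\{0,1\}$ are arbitrary, and $\theta_0$, $s$, $d$ and $R$ are defined from them as in § 2. Let $G_{\gamma,r}(u)=1$ for $u\le0$ and $G_{\gamma,r}(u)=(1+u)^re^{-\gamma u}$ for $u>0$.

**Lemma 1.** *Uniformly in $H\ge1$ and $x\ge0$, $E\{G_{\gamma,r}(S_H-x)\}\asymp e^{sx}m(s)^HR$.*

*Proof of Lemma* 1. Put $U=S_H-x$ and $g=\gamma-s\in[0,\gamma]$. By (A2), it suffices to show that $I_-+I_+\asymp R$, where

$$
I_-=E_s(e^{sU};U\le0),\qquad I_+=E_s\{(1+U)^re^{-gU};U>0\}.
$$

The derivative of $sx+H\log m(s)$ at the minimizer is $-d$. Hence $d<0$ forces $s=0$. Similarly $d>0$ forces $s=\theta_0$, and then $s=\gamma$, since $s=s_*$ would give $d=-x\le0$.

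Under $E_s$, the variable $U$ has mean $d$ and variance at most $CH$. We claim that its density $f_U$ satisfies

$$
f_U(u)\le CH^{-1/2}\quad(u\in\mathbb R),\qquad f_U(u)\ge cH^{-1/2}\quad(|u-d|\le2H^{1/2}),\tag{A3}
$$

uniformly in $H\ge1$ and $s\in[0,s_*]$. With $\alpha=a_2-s\in[a_0,a_2]$, the characteristic function of an increment has modulus

$$
\left|\frac{\Gamma(\alpha+it)}{\Gamma(\alpha)}\right|=\prod_{l\ge0}\left\{1+\frac{t^2}{(\alpha+l)^2}\right\}^{-1/2}\le\left\{1+\frac{t^2}{(a_2+1)^2}\right\}^{-1}.
$$

Since $(1+z/H)^H\ge1+z$ for $z\ge0$, the same integrable bound holds for the characteristic function of $(U-d)/H^{1/2}$. Fourier inversion gives the upper bound in (A3).

The third absolute moments of the increments are bounded in $\alpha$. For each $t$, the difference between this characteristic function and $\exp\{-\psi'(\alpha)t^2/2\}$ therefore tends to zero uniformly in $\alpha$. By dominated convergence, the density of $(U-d)/H^{1/2}$ approaches the $N\{0,\psi'(\alpha)\}$ density uniformly in $\alpha$ and in its argument. This gives the lower bound for large $H$. For each remaining $H$, the density is positive and jointly continuous in $\alpha$ and its argument, so compactness completes the proof of (A3).

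By (A3), $I_-\le\min\{1,C/(sH^{1/2})\}$. We always have $I_+\le E_s\{(1+U_+)^r\}\le C(H^{1/2}+d_+)^r$. When $gH^{1/2}\ge1$ we also have

$$
I_+\le CH^{-1/2}\int_0^\infty(1+u)^re^{-gu}\,du\le CH^{r/2}(gH^{1/2})^{-1-r}.
$$

Hence $I_-+I_+\le CR$.

For the lower bound there are three cases. If $d=0$, integrate (A3) over $-H^{1/2}/(1+sH^{1/2})\le u\le0$ and over $0<u\le H^{1/2}/(1+gH^{1/2})$. The exponential factors are at least $e^{-1}$ on these intervals, and we obtain constant multiples of the two terms of $R$. If $d<0$, then $s=0$ and $R\le C$, while integration over $[d-H^{1/2},d]$ gives $I_-\ge c$. If $d>0$, then $g=0$ and $R\le2(H^{1/2}+d)^r$, while integration over $[d+H^{1/2},d+2H^{1/2}]$ gives $I_+\ge c(H^{1/2}+d)^r$. □

*Proof of Theorem* 1. All constants in this proof depend only on the hyperparameters. Put

$$
M_h=p^{-1/\kappa}\max_jX_{jh},\qquad V_H=\sum_{i\ge0}M_{H+1+i}\,\frac{\tau_{H+1}}{\tau_{H+1+i}}.
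$$

The pair $(M_{H+1},V_H)$ is independent of $\delta_1,\ldots,\delta_{H+1}$, and

$$
e^{x-S_H}M_{H+1}/\delta_1\le D_H/\epsilon\le e^{x-S_H}V_H/\delta_1.\tag{A4}
$$

Since $1-(1-z)^p\asymp\min(1,pz)$ for $0<z\le1$, (A1) gives $\mathrm{pr}(M_h>t)\asymp\min(1,t^{-\kappa})$ uniformly in $p$.

If $\kappa\le s_*$, let $\beta=\kappa$. Otherwise fix $\beta\ne a_1$ with $s_*<\beta<\min(\kappa,a_2)$ and $m(\beta)<1$, which is possible because $m(s_*)<1$. In both cases $m(\beta)<1$ and $\mathrm{pr}(M_h>t)\le Ct^{-\beta}$ for all $t>0$. The weights $e_i=1/\{(i+1)(i+2)\}$ sum to one, so

$$
\mathrm{pr}(V_H>t)\le\sum_{i\ge0}\mathrm{pr}\left(M_{H+1+i}\frac{\tau_{H+1}}{\tau_{H+1+i}}>e_it\right)\le Ct^{-\beta}\sum_{i\ge0}e_i^{-\beta}m(\beta)^i\le Ct^{-\beta}.\tag{A5}
$$

Also $\mathrm{pr}(1/\delta_1>t)\asymp\min(1,t^{-a_1})$. Let $\xi_1,\xi_2$ be independent standard exponential variables. Conditioning on each factor in turn gives, for all real $u$,

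$$
\begin{aligned}
\mathrm{pr}(M_{H+1}/\delta_1>e^u)&\ge c\,\mathrm{pr}(\xi_1/\kappa+\xi_2/a_1>u)\ge c\,G_{\gamma,r}(u),\\
\mathrm{pr}(V_H/\delta_1>e^u)&\le C\,\mathrm{pr}(\xi_1/\beta+\xi_2/a_1>u)\le C\,G_{\gamma',r'}(u),
\end{aligned}
$$

where $\gamma'=\min(a_1,\beta)$ and $r'$ is the indicator of $a_1=\beta$. By (A4),

$$
cE\{G_{\gamma,r}(S_H-x)\}\le\mathrm{pr}(D_H>\epsilon)\le CE\{G_{\gamma',r'}(S_H-x)\}.
$$

If $\gamma\le s_*$, then $(\gamma',r')=(\gamma,r)$ and Lemma 1 gives (3). If $\gamma>s_*$, then also $\gamma'>s_*$, so both pairs lead to the same $s$ and the same $d\le0$. For either pair the second term of $R$ is at most $CH^{-1/2}$, while the common first term is at least $cH^{-1/2}$. The two values of $R$ are thus comparable, and Lemma 1 again gives (3). □

*Proof of Corollary* 1. If $\gamma<s_*$, then $\mu(\gamma)>0$. For large $H$ we therefore have $s=\gamma$, $d\asymp H$ and $R\asymp H^r$. If $\gamma\ge s_*$, then $\mu(s)=x/H$ for large $H$, so $s_*-s=O(1/H)$ and $m(s)^H\asymp m(s_*)^H$. Moreover $R\asymp H^{r/2}$ if $\gamma=s_*$, and $R\asymp H^{-1/2}$ if $\gamma>s_*$. □

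*Proof of Proposition* 2. By (A1), $\mathrm{pr}(M_h\le t)\le\exp\{-c\min(p,t^{-\kappa})\}$, and for each fixed $p$ this probability tends to zero as $t\to0$. Together with (A5) and $M_{H+1}\le V_H$, this shows that $\log M_{H+1}$ and $\log V_H$ are tight uniformly in $p$ and $H$. By (A4), so is $\log(D_H/\epsilon)-x+S_H$.

Let $H$ be the integer part of $x/\mu(0)+z\{\psi'(a_2)x/\mu(0)^3\}^{1/2}$. Then $\{x-H\mu(0)\}/\{H\psi'(a_2)\}^{1/2}\to-z$. The central limit theorem gives $\mathrm{pr}(H_\epsilon>H)=\mathrm{pr}(D_H>\epsilon)\to\Phi(-z)$, where $\Phi$ is the standard normal distribution function. □

*Proof of Proposition* 3. By (A1),

$$
E\big(\max_jX_{jh}^s\big)\le\int_0^\infty st^{s-1}\min(1,c_\nu pt^{-\kappa})\,dt=\frac{\kappa}{\kappa-s}(c_\nu p)^{s/\kappa}.
$$

Also $E(\tau_h^{-s})=m(s)^{h-1}\Gamma(a_1-s)/\Gamma(a_1)$ and $D_H\le\sum_{h>H}\tau_h^{-1}\max_jX_{jh}$. Bound $E(D_H^s)$ by subadditivity if $s\le1$ and by Minkowski's inequality if $s>1$. Summing the geometric series and applying Markov's inequality gives the result. □

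*Proof of Proposition* 4. It suffices to consider large $H$. The event $a_0<a_2<a_0+H^{-1/2}$ has probability at least $cH^{-1/2}$. On it $E(S_H\mid a_2)\le CH^{1/2}$, and the Berry–Esseen theorem gives $\mathrm{pr}(S_H\le0\mid a_2)\ge c$. The event $X_{1,H+1}/\delta_1>\epsilon$ is independent of $(a_2,S_H)$ and has a fixed positive probability. Together with $S_H\le0$ it implies $D_H>\epsilon$, which proves the lower bound.

For the upper bound, write $\mu=\psi(a_2)-\log b_2$ and condition on a value of $a_2$ with $\mu\ge H^{-1/2}$. Consider the three events

$$
\{S_h\ge\mu h/2\text{ for all }h\ge H\},\quad \{\log M_{h+1}\le h^{1/2}/8\text{ for all }h\ge H\},\quad\{-\log\delta_1\le H^{1/2}/8\}.
$$

Since $\mu h\ge h^{1/2}$ for $h\ge H$, on their intersection $D_H\le p^{1/\kappa}\sum_{h\ge H}\exp(-h^{1/2}/4)\le\epsilon$.

By Doob's inequality for the reverse martingale $S_h/h$, the first event fails with probability at most $4\psi'(a_0)/(\mu^2H)$. The second fails with probability at most $C\sum_{h\ge H}\exp(-\kappa h^{1/2}/8)\le CH^{-1/2}$. The third fails with probability at most $E\{\exp(-a_1H^{1/2}/8)/\Gamma(a_1+1)\}\le CH^{-1/2}$. Hence, for all $a_2>a_0$,

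$$
\mathrm{pr}(D_H>\epsilon\mid a_2)\le CH^{-1/2}+C\min\{1,(\mu^2H)^{-1}\}.
$$

As $\mu\ge c\min(a_2-a_0,1)$, integration against the bounded density of $a_2$ completes the proof. □

We turn to the posterior. From now on constants may also depend on $p$, $\epsilon$, $w_1$ and $w_2$. Write $\tilde E=E_{\theta_1}$, $L_N=\min(S_0,\ldots,S_N)$ and $v_N=(N+1)^{-\iota}$. Splitting the sum at $N/2$ shows that

$$
\sum_{i=0}^N(i+1)^{-3/2}v_{N-i}\le Cv_N.\tag{A6}
$$

Call $\zeta$ admissible if $\zeta=0$ when $\kappa\le s_*$, and $\zeta>0$ when $\kappa>s_*$.

**Lemma 2.** *Fix $\alpha>0$ and an admissible $\zeta$. For $N\ge0$,*

$$
\tilde E(e^{-\zeta S_N};L_N=0)\asymp v_N,\tag{A7}
$$

$$
\tilde E(e^{-\alpha S_N};L_N=0)+\tilde E(e^{\alpha S_N};L_N=S_N)\le C(N+1)^{-3/2},\tag{A8}
$$

$$
\tilde E\{e^{\alpha L_N-\zeta(S_N-L_N)}\}\le Cv_N.\tag{A9}
$$

*Proof of Lemma* 2. If $\kappa\ge s_*$, the tilted increments have mean zero, finite variance and a density. We use two known facts about any such walk. First, $N^{1/2}\,\mathrm{pr}(L_N=0)$ has a finite positive limit (Feller, 1971, §§ XII.7 and XVIII.5). Second, so does $N^{3/2}E(e^{-\alpha S_N};L_N=0)$ for each $\alpha>0$ (Afanasyev et al., 2012, Proposition 2.1). These give (A7) and the bound on the first term of (A8). Reversing the order of the increments turns the second term of (A8) into the first term for the walk $-S$.

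If $\kappa<s_*$, the tilted walk has positive drift and stays nonnegative forever with positive probability, which gives (A7). With $t=\min(\alpha,s_*-\kappa)$, each term of (A8) is at most $\tilde E(e^{-tS_N})=\{m(\kappa+t)/m(\kappa)\}^N$, which decays geometrically.

In either case, decomposing at the time of the minimum bounds the left side of (A9) by

$$
\sum_{i=0}^N\tilde E(e^{\alpha S_i};L_i=S_i)\,\tilde E(e^{-\zeta S_{N-i}};L_{N-i}=0).
$$

Now (A6)–(A8) give (A9). □

Put $k=p+1+\lceil\nu\rceil$, $q=(p\lceil\nu\rceil+1)/2$ and $w_0=(\epsilon+w_1)/2$. Let $\mathcal K$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[w_0,2w_2]$.

**Lemma 3.** *The prior of $\Omega$ has a Lebesgue density $f$ on the positive definite matrices, and for $H>k$ the measure $\mathrm{pr}(\Omega\in\cdot\,,\,D_H>\epsilon)$ has a density $f_H\le f$. Almost everywhere,*

$$
f(W)\le C(1+\mathrm{tr}\,W)^q,\qquad f_H(W)\le C(1+\mathrm{tr}\,W)^q\rho_H,\qquad f_H(W)\ge c\rho_H\quad(W\in\mathcal K).
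$$

*Proof of Lemma* 3. Let $\mathcal F$ be generated by $\Sigma$, all the $\delta_l$s and the columns of $\Lambda$ after the $k$th. Write $\Omega=\Lambda_k\Lambda_k^{\mathrm T}+Q$. Both $Q$ and $D_H$ are $\mathcal F$-measurable. Given $\mathcal F$, the entries of $\Lambda_k$ are independent scaled $t_\nu$ variables, with joint density at most $CT$, where $T=\prod_{h\le k}\tau_h^{p/2}$.

The map $\Lambda_k\mapsto B=\Lambda_k\Lambda_k^{\mathrm T}$ sends Lebesgue measure on $p\times k$ matrices to a constant multiple of $(\det B)^{(k-p-1)/2}\,dB$ on the positive definite matrices (Anderson, 2003, Lemma 13.3.1). Hence $\Omega$ has a conditional density satisfying

$$
f(W\mid\mathcal F)\le CT\,(\mathrm{tr}\,W)^{q-1/2}\,1(W-Q\text{ is positive definite}).\tag{A10}
$$

We have $f(W)=E\{f(W\mid\mathcal F)\}$ and $f_H(W)=E\{f(W\mid\mathcal F);D_H>\epsilon\}$. Since $E(T)<\infty$, the first bound follows. For the rest of this proof $S_i$ denotes $\log(\tau_{k+1+i}/\tau_{k+1})$, a copy of the walk that is independent of $\delta_1,\ldots,\delta_{k+1}$.

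*Upper bound on $f_H$.* Let $N=H-k-1$ and $w=1+\mathrm{tr}\,W$. If $W-Q$ is positive definite, then $X_{1h}\le w\tau_h$ for all $k<h\le H$. Given $\delta_1,\ldots,\delta_H$, the latter event is independent of $D_H$. By (A1), applied at the index minimizing $\tau_h$, it has conditional probability at most $C(w\tau_{k+1}e^{L_N})^{1/2}$. By (A4) and (A5), with $\beta$ as chosen there,

$$
\mathrm{pr}(D_H>\epsilon\mid\delta_1,\ldots,\delta_H)\le C\min(1,\tau_H^{-\beta})\le C(1+\tau_{k+1}^{-\beta})\min(1,e^{-\beta S_N}).
$$

Substituting in (A10) gives

$$
f_H(W)\le Cw^q\,E\{T\tau_{k+1}^{1/2}(1+\tau_{k+1}^{-\beta})\}\,E\{e^{L_N/2}\min(1,e^{-\beta S_N})\}.
$$

The first expectation is finite. Indeed $\delta_1$ appears only with positive powers, since $pk/2>\kappa\ge\beta$, and each other $\delta_l$ appears with powers exceeding $-\beta>-a_2$.

For the second expectation, $\zeta=\min(\beta-\theta_1,1/4)$ is admissible and $\min(1,e^{-\beta S_N})\le e^{-(\theta_1+\zeta)S_N}$. By (A2), and (A9) with $\alpha=1/2-\zeta$, this expectation is at most

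$$
m(\theta_1)^N\tilde E(e^{L_N/2-\zeta S_N})\le Cm(\theta_1)^Nv_N\le C\rho_H .
$$

*Lower bound on $f_H$.* Now let $N=H-k$ and $\zeta=\kappa-\theta_1$, which is admissible. Define

$$
Y=\tau_{k+1}\sum_{h=k+1}^H\sum_j\lambda_{jh}^2=\sum_{i=0}^{N-1}e^{-S_i}\sum_jX_{j,k+1+i},\qquad
Z=\tau_{H+1}\Big(\sum_{h>H}\sum_j\lambda_{jh}^2-\lambda_{1,H+1}^2\Big).
$$

The variable $Z$ is almost surely finite and its distribution does not depend on $H$. It is independent of $(\Sigma,\Lambda_H,\delta_1,\ldots,\delta_{H+1},X_{1,H+1})$.

Fix $\alpha$ with $0<2\alpha<\min(1,\kappa)$. For $i<N$, let $S'=S_N-S_i$ and $L'=\min_{i\le l\le N}(S_l-S_i)$. On the event $L_N=0$ we have $L_i=0$ and $S_i\ge-L'$, so

$$
e^{-2\alpha S_i-\zeta S_N}\le e^{-\alpha S_i}\,e^{\alpha L'-\zeta(S'-L')}.
$$

The pair $(S',L')$ is independent of $(S_i,L_i)$, and $E(X_{jh}^{2\alpha})<\infty$. Subadditivity of $t\mapsto t^{2\alpha}$, followed by (A8), (A9) and (A6), gives

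$$
\tilde E(Y^{2\alpha}e^{-\zeta S_N};L_N=0)\le C\sum_{i<N}(i+1)^{-3/2}v_{N-i}\le Cv_N.
$$

By (A7) and Markov's inequality, there is a constant $A$, not depending on $H$, for which $\tilde E(e^{-\zeta S_N};L_N=0,Y\le A)\ge cv_N$ and $\mathrm{pr}(Z\le A)\ge1/2$. By (A2),

$$
E(e^{-\kappa S_N};L_N=0,Y\le A)\ge c\rho_H.\tag{A11}
$$

Put $\epsilon_1=(w_0-\epsilon)/5$ and $t_0=\max(1,A/\epsilon_1)$. Let $\mathcal E\in\mathcal F$ be the event that

$$
\begin{gathered}
\delta_1,\ldots,\delta_k\in[1,2],\qquad\delta_{k+1}\in[t_0,2t_0],\qquad\max_j\sigma_j^2\le\epsilon_1,\\
L_N=0,\qquad Y\le A,\qquad Z\le A,\qquad\epsilon<\lambda_{1,H+1}^2\le\epsilon+\epsilon_1.
\end{gathered}
$$

The conditions in the first line have a fixed positive probability and are independent of the walk, $Y$ and $Z$. Together with $L_N=0$ they imply $t_0\le\tau_{H+1}\le2^{k+1}t_0e^{S_N}$. The density of $X_{1,H+1}$ at $t\ge\epsilon$ is at least $ct^{-\kappa-1}$. The last condition therefore has conditional probability at least $c\tau_{H+1}^{-\kappa}\ge ce^{-\kappa S_N}$. By (A11), $\mathrm{pr}(\mathcal E)\ge c\rho_H$.

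On $\mathcal E$ we have $D_H>\epsilon$, and the largest eigenvalue of $Q$ is at most

$$
\max_j\sigma_j^2+Y/\tau_{k+1}+\lambda_{1,H+1}^2+Z/\tau_{H+1}\le\epsilon+4\epsilon_1.
$$

For $W\in\mathcal K$, the eigenvalues of $W-Q$ thus lie in $[\epsilon_1,2w_2]$. Also $\tau_1,\ldots,\tau_k\in[1,2^k]$ on $\mathcal E$, so the conditional density of $\Lambda_k$ is bounded below on the set where $\mathrm{tr}(\Lambda_k\Lambda_k^{\mathrm T})\le2pw_2$. The change of variables used for (A10) now gives $f(W\mid\mathcal F)\ge c$ on $\mathcal E$. Hence $f_H(W)\ge c\,\mathrm{pr}(\mathcal E)\ge c\rho_H$. □

*Proof of Theorem* 2. The likelihood depends on the parameters only through $\Omega$, and at $\Omega=W$ it is proportional to $(\det W)^{-n/2}\exp\{-n\,\mathrm{tr}(\hat\Omega W^{-1})/2\}$. For $n>2p$ this is proportional to the density of

$$
W_n=n\,\hat\Omega^{1/2}J^{-1}\hat\Omega^{1/2},
$$

where $J$ is Wishart with $n-p-1$ degrees of freedom and identity scale matrix. Hence, for $H>k$,

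$$
\mathrm{pr}(D_H>\epsilon\mid y_1,\ldots,y_n)=\frac{E\{f_H(W_n)\}}{E\{f(W_n)\}},\tag{A12}
$$

where the expectations are over $J$.

We have $\mathrm{tr}\,W_n\le w_2\,\mathrm{tr}(nJ^{-1})$, and each diagonal entry of $J^{-1}$ is distributed as $1/\chi^2_{n-2p}$. The condition on $n$ is $n-2p>2q$. The $q$th moment of $n/\chi^2_{n-2p}$ is then finite, and it tends to one as $n\to\infty$. Therefore $E\{(1+\mathrm{tr}\,W_n)^q\}\le C$ uniformly in $n$ and the data.

Next, $W_n\in\mathcal K$ whenever the eigenvalues of $nJ^{-1}$ lie in $[w_0/w_1,2]$. This event has positive probability for each $n$, and its probability tends to one. Thus $\mathrm{pr}(W_n\in\mathcal K)\ge c$, again uniformly in $n$ and the data.

By Lemma 3, the numerator of (A12) lies between $c\rho_H$ and $C\rho_H$. Since $f\ge f_{k+1}$, the denominator lies between $c$ and $C$. This proves the theorem for $H>k$. For $H\le k$, the posterior probability lies between its value at $H=k+1$ and one, so the bounds hold after adjusting the constants. □
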